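\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Rm}{R_{\max}}

\title{RSPO+ under Heterogeneity: A Direct Proof of the\\ Cross-client Loss Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decision-focused federated learning, clients share a predictor but solve
different optimization problems. Ziliaskopoulos, Vinel and Wang bound the
difference between the RSPO+ losses of two clients in terms of the distances
between their cost vectors and between their feasible sets. Their proof changes
the cost and the set separately, using three sensitivity lemmas and the
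nonexpansiveness of projections. We compare the two clients directly. Once the
loss is written as a maximum over pairs of feasible points, the bound follows
from one four-term identity and one difference of squares. The only tools are
Cauchy--Schwarz and the first-order optimality condition, and we recover every
constant that the original proof gives. We also show that the bound is
asymptotically attained, and that a pair of brackets present in the original
proof, but missing from the printed statement, is necessary.
\end{abstract}

\section{Introduction}

Decision-focused learning judges a predicted cost vector $\hat c$ by the
decision that it produces in a problem $\min_{w\in S}\ip{c}{w}$. A standard
training loss for this purpose is SPO+ \cite{eg}. When several clients train one
predictor, each has its own cost $c_i$ and feasible set $S_i$, and one would
like similar clients to assign similar losses to the same prediction. SPO+ does
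not have this property, because the solution of a linear program can jump
between vertices \cite{zv}.

Ziliaskopoulos, Vinel and Wang \cite{zvw} address this with a regularized loss,
RSPO+. Their main result \cite[Theorem~3]{zvw} is an explicit bound on the
difference between two clients' losses, of order
$c_d/\lambda+\sqrt{\delta/\lambda}+\delta$ for bounded data and $\lambda\le1$.
Here $c_d$ is the distance between the costs, $\delta$ is the Hausdorff distance
between the sets, and $\lambda$ is the regularization parameter. The only
earlier proof that we know is theirs. It splits the loss into two parts and
follows each part through an intermediate client, who has the cost of one client
and the set of the other. This calls for four separate perturbation estimates.

We show that the intermediate clients, and the separate estimates, can be
dropped. This paper makes three contributions:
\begin{itemize}
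\item We give a \textbf{direct proof} of the bound (Theorem~\ref{thm:main}).
Each term of the bound is read off from one identity, and one quadratic
inequality controls the change in the decision.
\item We obtain the \textbf{formula for the loss} on which the proof rests
(Proposition~\ref{prop:max}) by completing a square in the definition. No result
of \cite{zvw} is assumed, and neither conjugate duality nor Danskin's theorem is
needed.
\item We show that the bound is \textbf{asymptotically attained} along each axis
of heterogeneity (Section~\ref{sec:examples}), and that the same proof covers
other norms and regularizers (Proposition~\ref{prop:general}).
\end{itemize}

\section{Related Work}

\paragraph{Decision-Focused Learning under Heterogeneity}
Our starting points are \cite{zvw} and its predecessor \cite{zv}, which treats
SPO+. Both write the loss as two optimal values plus a term involving the optimal
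decision, and Proposition~\ref{prop:max} is an equivalent form of that
decomposition. Both also note that the two optimal values together are Lipschitz
in the cost, with the diameter as constant. We differ in subtracting the two
clients' expressions \emph{before} optimizing, which lets the cost, the set and
the decision change at once. RSPO+ is also a projection-based Fenchel--Young loss
\cite{bmn,blondel}, evaluated at the reflected cost $2\hat c-c$ of \cite{eg}, and
writing such a loss as a suboptimality gap is standard \cite{bmn}. Tan et al.\
\cite{tan} study a convex surrogate for the same regularized decision.

\paragraph{Stability of Projections}
The value and gradient of the envelope used below go back to Moreau
\cite{moreau65}. The square-root dependence of a projection on the convex set is
also classical \cite{daniel,moreau77,aw,penot}. So is the device of adding two
optimality conditions, each tested near the other problem's solution, which
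\cite[Lemma~4]{zvw} applies with a common cost. We apply it with two different
costs, and observe that the resulting inequality factors to give exactly the
required constant.

\section{Method}
\label{sec:method}

This section fixes the notation and states the results. The proofs are in the
Appendix.

Norms are Euclidean and $\lambda>0$ is fixed. The support function of a set $S$
is $\xi_S(y)=\max_{w\in S}\ip{y}{w}$, and its Moreau envelope is
\[
M(x)=\inf_{y\in\mathbb R^d}\Big\{\xi_S(y)+\tfrac1{2\lambda}\|y-x\|^2\Big\}.
\]
The RSPO+ loss is defined in \cite{zvw} as the Bregman divergence
\begin{equation}\label{eq:def}
\ell_S(\hat c,c)=M(c-2\hat c)-M(-c)-\ip{\nabla M(-c)}{2c-2\hat c}.
\end{equation}

\begin{assumption}[Feasible sets]\label{as:sets}
Every feasible set is a nonempty, compact, convex subset of $\mathbb R^d$.
\end{assumption}

Costs and predictions are arbitrary vectors. For $a\in\mathbb R^d$, define the
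regularized objective and decision by
\[
f_a(w)=\ip{a}{w}+\tfrac\lambda2\|w\|^2,\qquad
v_S(a)=\operatorname*{arg\,min}_{w\in S}f_a(w).
\]
The point $v=v_S(a)$, which is the projection of $-a/\lambda$ onto $S$, is
characterized within $S$ by the first-order condition
\begin{equation}\label{eq:opt}
\ip{a+\lambda v}{v-w}\le0\qquad\text{for all }w\in S.
\end{equation}

\subsection{RSPO+}

\begin{proposition}[RSPO+ as a maximum over pairs]\label{prop:max}
With $v=v_S(c)$,
\begin{equation}\label{eq:max}
\boxed{\;\ell_S(\hat c,c)=f_{2\hat c-c}(v)-\min_S f_{2\hat c-c}
=\max_{w,z\in S}\big\{2f_{\hat c}(v)-f_{2\hat c-c}(w)-f_c(z)\big\}.\;}
\end{equation}
\end{proposition}

Evaluating the maximum at one pair recovers the regret bound
\cite[Theorem~1]{zvw}. We record this for completeness and do not use it later.

\begin{corollary}[Regret and decision error]\label{cor:regret}
With $v=v_S(c)$ and $\hat w=v_S(\hat c)$,
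\[
\ell_S(\hat c,c)\ge f_c(\hat w)-f_c(v)+\lambda\|\hat w-v\|^2 .
\]
\end{corollary}

\subsection{Cross-client Discrepancy}

For two clients $(c_i,S_i)$ and $(c_j,S_j)$, let $D_i$ be the diameter of $S_i$,
and put
\[
c_d=\|c_i-c_j\|,\quad c_{\min}=\min\{\|c_i\|,\|c_j\|\},\quad
\delta=d_H(S_i,S_j),\quad \Rm=\max_{w\in S_i\cup S_j}\|w\|.
\]
The Hausdorff distance $\delta$ is the least number such that each point of
either set is within $\delta$ of a point of the other. In particular,
$\delta\le2\Rm$.

\begin{theorem}[Heterogeneity bound, {\cite[Theorem~3]{zvw}}]\label{thm:main}
Under Assumption~\ref{as:sets}, every prediction $\hat c$ satisfies
\[
\big|\ell_{S_i}(\hat c,c_i)-\ell_{S_j}(\hat c,c_j)\big|\le T(\hat c)+B(\hat c),
\]
where
\begin{align}
T(\hat c)&=D_ic_d+\delta\big(\|c_j-2\hat c\|+\|c_j\|+2\lambda\Rm\big),
\label{eq:T}\\
B(\hat c)&=\big(2\|\hat c\|+2\lambda\Rm\big)
\left[\frac{c_d}{\lambda}
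+\sqrt{2\delta\Big(\frac{c_{\min}}{\lambda}+\Rm\Big)}\,\right].\label{eq:B}
\end{align}
\end{theorem}

Since $B$ is symmetric in the two clients, $T$ can be replaced by the smaller of
its values for the two orderings, as in the appendix of \cite{zvw}.

\begin{remark}[The brackets in $B$]\label{rem:brackets}
Formula \eqref{eq:B} is the one that \cite{zvw} proves, and the one used in its
Appendix~A.2. The statement in its main text omits the square brackets, so that
the square root appears with coefficient $1$. This is a misprint. The
unbracketed bound follows from \eqref{eq:B} when $2\|\hat c\|+2\lambda\Rm\le1$,
but it is false in general (Section~\ref{sec:sets}).
\end{remark}

The proof uses \eqref{eq:max} for both clients. A feasible pair of either client
is within $\delta$, in each entry, of a feasible pair of the other. At two such
pairs, the maximized expressions differ by four terms. Three of them give $T$,
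and the fourth gives $B$. Table~\ref{tab:compare} compares this with the original
argument.

\begin{table}[ht]
\centering\small
\caption{What each proof uses, starting from the definition \eqref{eq:def}.
Lemma numbers refer to \cite{zvw}.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{Proof in \cite{zvw}} & \textbf{This paper}\\
\midrule
Formula for the loss & conjugate duality, Danskin's theorem
 & completed square \eqref{eq:square}\\
\addlinespace
Optimal values & Lemma 2 (set), Lemma 3 (cost), & identity \eqref{eq:four}\\
 & joined through an intermediate client & \\
\addlinespace
Optimal decisions & Lemma 4 (set), nonexpansiveness (cost),
 & inequality \eqref{eq:factor}\\
 & joined through an intermediate client & \\
\bottomrule
\end{tabular}
\end{table}

The argument makes no essential use of Euclidean geometry, so it also gives the
following extension.

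\begin{proposition}[Other norms and regularizers]\label{prop:general}
Measure $D_i$ and $\delta$ in any norm $\|\cdot\|$, and $c_d$ in its dual
$\|\cdot\|_*$. Let $\Omega$ be continuously differentiable near
$K=\operatorname{conv}(S_i\cup S_j)$, with
$\ip{\nabla\Omega(x)-\nabla\Omega(y)}{x-y}\ge\lambda\|x-y\|^2$ on $K$. Set
$f_a=\ip{a}{\cdot}+\Omega$ and $L_a=\max_K\|\nabla f_a\|_*$, and define the loss
by \eqref{eq:max}. Then the two clients' losses differ by at most
\[
D_ic_d+\delta\big(L_{2\hat c-c_j}+L_{c_j}\big)
+2L_{\hat c}\left[\frac{c_d}\lambda
+\sqrt{\frac{2\delta\min\{L_{c_i},L_{c_j}\}}{\lambda}}\,\right].
\]
\end{proposition}

\section{Examples}
\label{sec:examples}

We test Theorem~\ref{thm:main} on one axis of heterogeneity at a time. Both
examples have $\lambda=1$, $0<\varepsilon<1$ and bounded nonzero costs, so they
meet all the assumptions of \cite{zvw}. We compute the two clients' losses
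$\ell_i,\ell_j$ from the first expression in \eqref{eq:max}.

\subsection{Feasible-set Heterogeneity}
\label{sec:sets}

In the plane, take $c_i=c_j=c=(0,1)$ and $\hat c=(1,0)$, so that
$b=2\hat c-c=(2,-1)$. Let the feasible sets be the segments
\[
S_i=\big[(\varepsilon,0),\,(-\varepsilon,2\varepsilon^2)\big],\qquad
S_j=\big[(-\varepsilon,0),\,(\varepsilon,2\varepsilon^2)\big].
\]
They are the diagonals of a rectangle of height $2\varepsilon^2$, so
$\delta\le2\varepsilon^2$. Also $\Rm=\varepsilon\sqrt{1+4\varepsilon^2}$. The
decisions are $v_i=(\varepsilon,0)$ and $v_j=(-\varepsilon,0)$, because in each
case $c+v$ is orthogonal to the segment. The point $v_j$ also minimizes $f_b$ on
$S_j$, since
$\ip{b+v_j}{(2\varepsilon,2\varepsilon^2)}=4\varepsilon-4\varepsilon^2\ge0$.
Hence
\[
\ell_j=0,\qquad
\ell_i\ge f_b(\varepsilon,0)-f_b(-\varepsilon,2\varepsilon^2)
=4\varepsilon+2\varepsilon^2-2\varepsilon^4\ge4\varepsilon .
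\]
On the other hand, $T\le2\varepsilon^2(\sqrt5+1+2\Rm)$, and the square root in
\eqref{eq:B} is at most $2\varepsilon\sqrt{1+\Rm}$. Thus
$T+B\le4\varepsilon+O(\varepsilon^2)$, and the ratio of the two sides of
Theorem~\ref{thm:main} tends to $1$ as $\varepsilon\to0$. Neither the exponent
$1/2$ nor the numerical constant in front of the square root can be improved.

For $\varepsilon=0.1$, the discrepancy is at least $0.4$, while the bound without
brackets is less than $0.07+0.22=0.29$. This is the counterexample announced in
Remark~\ref{rem:brackets}.

\subsection{Objective Heterogeneity}

On the line, take $S_i=S_j=[-1,1]$ and $\hat c=0$. A cost $c\in(0,1]$ has
decision $-c$ and loss $f_{-c}(-c)-f_{-c}(c)=2c^2$. For $c_i=1$ and
$c_j=1-\varepsilon$, the discrepancy is $4\varepsilon-2\varepsilon^2$ and the
bound is $4\varepsilon$. The ratio again tends to $1$.

\section{Conclusions}

The cross-client bound for RSPO+ follows from a direct comparison of two maxima
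and a quadratic inequality for the two decisions. Moving the cost and the
feasible set together removes the separate sensitivity lemmas and loses nothing
in the constants.

\paragraph{Limitations.}
Theorem~\ref{thm:main} and Corollary~\ref{cor:regret} are results of \cite{zvw}.
What we add is the shorter proof of the theorem, its extension, and the examples.
As in the original, the bound is pointwise and both clients use the same
$\lambda$. We do not revisit the convergence analysis or the experiments of
\cite{zvw}.

\appendix
\section*{Appendix}
\section{Proofs and Derivations}

Sections~\ref{app:max} and~\ref{app:main} together are the complete proof of
Theorem~\ref{thm:main} from the definition of the loss.

\subsection{Proof of Proposition~\ref{prop:max}: RSPO+ as a Maximum over Pairs}
\label{app:max}

\begin{proof}
For $a,b,y\in\mathbb R^d$ and $u=v_S(a)$, completing the square gives
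\begin{equation}\label{eq:square}
\xi_S(y)+\tfrac1{2\lambda}\|y+b\|^2+f_b(u)
=\big[\xi_S(y)-\ip{y}{u}\big]+\tfrac1{2\lambda}\|y+b+\lambda u\|^2 .
\end{equation}
The bracket is nonnegative, and by \eqref{eq:opt} it vanishes at
$y=-a-\lambda u$. Taking the infimum over $y$,
\[
0\le M(-b)+f_b(v_S(a))\le\tfrac1{2\lambda}\|b-a\|^2 .
\]
With $a=b$, this says $M(-b)=-\min_Sf_b$. With $a=c$, it says that $M$ is
differentiable at $-c$ and that its tangent there is the affine function
$x\mapsto-f_{-x}(v)$. The loss \eqref{eq:def} is $M$ minus this tangent at
$x=c-2\hat c$, which is the first expression in \eqref{eq:max}. The second
follows from $f_{2\hat c-c}=2f_{\hat c}-f_c$ and $f_c(v)=\min_Sf_c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Heterogeneity Bound}
\label{app:main}

\begin{proof}
For $k\in\{i,j\}$, let $v_k=v_{S_k}(c_k)$, and let $G_k(w,z)$ be the expression
in braces in \eqref{eq:max} for client $k$. Put
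\[
r=\|v_i-v_j\|,\qquad s=\sqrt{2\delta(c_{\min}/\lambda+\Rm)},\qquad
L_a=\|a\|+\lambda\Rm .
\]
On the ball $\|w\|\le\Rm$, the gradient $a+\lambda w$ of $f_a$ has norm at most
$L_a$, so $f_a$ is $L_a$-Lipschitz there.

\medskip\noindent\textbf{Step 1: The losses.}
Let $w,z\in S_i$ and $w',z'\in S_j$ satisfy $\|w-w'\|\le\delta$ and
$\|z-z'\|\le\delta$. Since $f_a$ is affine in $a$,
\begin{equation}\label{eq:four}
\begin{aligned}
G_i(w,z)-G_j(w',z')={}&\ip{c_i-c_j}{w-z}
+\big[f_{2\hat c-c_j}(w')-f_{2\hat c-c_j}(w)\big]\\
&+\big[f_{c_j}(z')-f_{c_j}(z)\big]
+2\big[f_{\hat c}(v_i)-f_{\hat c}(v_j)\big].
\end{aligned}
\end{equation}
Term by term, this has absolute value at most
\[
D_ic_d+\delta L_{2\hat c-c_j}+\delta L_{c_j}+2L_{\hat c}\,r
=T(\hat c)+2L_{\hat c}\,r .
\]
A maximizing pair of either client can be matched in this way with a pair of the
other. So the two maxima, which are the two losses, differ by at most
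$T(\hat c)+2L_{\hat c}\,r$.

\medskip\noindent\textbf{Step 2: The decisions.}
Choose $y\in S_i$ within $\delta$ of $v_j$. By \eqref{eq:opt},
\[
\ip{c_i+\lambda v_i}{v_i-v_j}\le\ip{c_i+\lambda v_i}{y-v_j}\le\delta L_{c_i}.
\]
Add the same inequality with $i$ and $j$ exchanged, and use
$\|c_i\|+\|c_j\|\le2c_{\min}+c_d$:
\[
\lambda r^2-c_dr\le\delta(L_{c_i}+L_{c_j})\le\lambda s^2+c_d\delta .
\]
Since $\delta^2\le2\delta\Rm\le s^2$, it follows that
\begin{equation}\label{eq:factor}
\lambda(r-s)(r+s)\le c_d(r+s).
\end{equation}
Hence $r\le c_d/\lambda+s$, which is also true if $r+s=0$. This gives
$2L_{\hat c}\,r\le B(\hat c)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:regret}: Regret and Decision Error}

\begin{proof}
As in \cite{zvw}, we test the loss at the predicted decision. Taking
$(w,z)=(\hat w,v)$ in \eqref{eq:max} gives
\[
\ell_S(\hat c,c)\ge f_c(\hat w)-f_c(v)
+2\big[f_{\hat c}(v)-f_{\hat c}(\hat w)\big].
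\]
The bracket equals
$\ip{\hat c+\lambda\hat w}{v-\hat w}+\frac\lambda2\|v-\hat w\|^2$, and the inner
product is nonnegative by \eqref{eq:opt}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}: Other Norms and Regularizers}

\begin{proof}
Step~1 of Section~\ref{app:main} is unchanged, since $f_a$ is affine in $a$ and
$L_a$-Lipschitz on $K$. For Step~2, put $L=\min\{L_{c_i},L_{c_j}\}$ and
$s=\sqrt{2\delta L/\lambda}$. The first-order condition gives
$\ip{c_i+\nabla\Omega(v_i)}{v_i-v_j}\le\delta L_{c_i}$, and likewise with $i$ and
$j$ exchanged. Adding these, and using the hypothesis on $\Omega$ and
$|L_{c_i}-L_{c_j}|\le c_d$, we again get
$\lambda r^2-c_dr\le\lambda s^2+c_d\delta$. Finally,
\[
\lambda\|x-y\|\le\|\nabla f_a(x)-\nabla f_a(y)\|_*\le2L_a
\qquad\text{for all $a$ and all }x,y\in K .
\]
Thus $\delta\le2L/\lambda$, so $\delta\le s$. Therefore \eqref{eq:factor} holds
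and $r\le c_d/\lambda+s$.
\end{proof}

\end{document}
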